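# VTS: Veto-Guided Test-Time Scaling, and How Many Guidance Steps Replace a Verifier under Rare, Persistent Errors

Claude

*Autonomous unpublished manuscript*

## Abstract

Training-free RL alignment needs a reward at inference time, when the correct answer is unknown. The usual substitute, self-consistency, rewards the most frequent answer and fails when that answer is wrong. We study how many guidance steps, meaning adaptive rounds of rollouts, it takes to do without a verifier. Our model is a $T$-step reasoner that leaves the correct track with probability at most $\eta<1/2$ per step and rarely recovers. Its wrong answers are otherwise arbitrary. With a verifier, about $1/p$ rollouts are necessary and sufficient, where $p=(1-\eta)^T$. Without one, we bound the optimal exponent of $1/p$ for $I$ guidance steps as $T\to\infty$. For a fixed set of at least three answers we find it exactly, and it tends to $1+1/(2^I-1)$ as $\eta\to0$. For open-ended answers it is at least $1+2/(I(I+1))$, and it is at most $1+O(\log^2 I/I^2)$ when $\eta\le\min\{1/3,1/I\}$. The upper bounds come from Veto-Guided Test-Time Scaling (VTS), in which each candidate answer vetoes the steps least likely to lead to it. At the same cost, VTS samples from the optimal RL policy for the unobserved ground-truth reward, with vanishing total variation error.

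## 1. Introduction

Reinforcement Learning (RL) with verifiable rewards is a standard way to improve the reasoning of language models. Its KL-regularized objective has a closed-form optimum, and Energy-Guided Test-Time Scaling (ETS; Li et al., 2026) samples from this optimum without training. ETS decodes in $I$ guidance steps. At each one, it scores candidate continuations by Monte Carlo rollouts and keeps one of them.

Two difficulties remain. First, the ground-truth reward is unavailable at inference time, so ETS rewards agreement with the majority answer. Yet majority voting saturates far below pass@$N$, the accuracy that a verifier would extract from the same samples (Brown et al., 2024). Second, the role of $I$ is unclear. Accuracy improves with $I$ in the experiments of Li et al., while their error bound grows with $I$.

This leads to one question: *how many rollouts, in how many guidance steps, are needed to recover the correct answer without a verifier?*

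We answer it for models whose errors are rare at each step and are seldom repaired (Definition 1). Such a model may be correct with probability only $p=(1-\eta)^T$ and give one fixed wrong answer the rest of the time. The table gives the exponent of $1/p$ in the optimal worst-case number of rollouts, for fixed $\eta$ and $I$ as $T\to\infty$.

| Setting | Lower bound | Upper bound |
|---|---|---|
| Verifier, any $I$ | $1$ | $1$ |
| No verifier, fixed set of $\ge3$ answers, $\eta<\frac12$ | $\dfrac1{1-\rho^I}$ | $\dfrac1{1-\rho^I}$ |
| No verifier, open-ended, $\eta\le\frac13$, $I\ge2$ | $1+\dfrac{2}{I(I+1)}$ | $1+O\Big(\dfrac{\log^2I}{I^2}+\dfrac{\eta\log I}{I}\Big)$ |

Here $\rho=1-\log(1-\eta)/\log(1-2\eta)$, which tends to $1/2$ as $\eta\to0$.

So guidance does not improve the exponent when a verifier is present. When the verifier is absent, guidance saves a power of $1/p$, and the exponent approaches that of the verifier as $I$ grows. How fast it does so depends on the answer format. To reach exponent $1+\epsilon$ with $\eta\le\sqrt\epsilon$, multiple-choice questions need $\Theta(\log(1/\epsilon))$ guidance steps, while open-ended questions need $\epsilon^{-1/2}$ steps up to a logarithmic factor. The lower bounds hold for every algorithm that learns about correctness only through final answers.

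## 2. Related Work

**Verifier-Free Test-Time Scaling.** Self-consistency (Wang et al., 2023) returns the modal answer, and the voting guarantee of Li et al. (2026) assumes that the mode is correct. The closest guarantee for minority answers that we know is that of Iwase et al. (2026). They regenerate each response from one prefix. For two answers, they recover the correct one when pass@1 exceeds a threshold set by the two reproduction rates. Chen et al. (2024) analyze knockout tournaments with a judge that is better than chance, and Sunkaraneni et al. (2026) use local critics. He et al. (2026) give a reward-free beam search that selects by empirical likelihood. We use no judge and no likelihoods, and we allow exponentially small pass@1. We know of no earlier tradeoff between rounds and rollouts for this task.

**Guided Sampling.** Rohatgi et al. (2025), Zhu and Lu (2026), and Golowich et al. (2026) analyze sampling when the reward and an approximate value function are supplied. Math-Shepherd (Wang et al., 2024) scores a step by how often its rollouts reach a known answer. We apply this score to every candidate answer. Settling a dispute along a single path is the idea behind debate (Irving et al., 2018), and our selection rule is a form of voting by veto (Mueller, 1978). The classical remedy for per-step noise is nested majority voting (von Neumann, 1956).

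**Limited Adaptivity.** Exponents involving $2^{-I}$ also arise in parallel maximum finding (Valiant, 1975) and batched bandits (Perchet et al., 2016). Our open-ended algorithm borrows sample-and-filter methods (Reischuk, 1985; Clarkson, 1995) and the prefix analysis of random greedy algorithms (Blelloch et al., 2012). The new obstacle is that a comparison itself takes several rounds, and its cost depends on where it starts.

## 3. Background

**Masked Language Modeling Framework.** Fix a prompt. Following Li et al. (2026), generation is a Markov chain $x_T\to\cdots\to x_0$ with kernel $p_{\rm ref}$ and a fixed initial state. This covers autoregressive and diffusion decoding, and a step may be a block of tokens. The state $x_t$ has *depth* $T-t$. A complete response $x_0$ has an answer $\mathrm{ans}(x_0)$ in a known ordered set of size $L\le\infty$.

**RL Method.** Let $a^\star$ be the correct answer. The KL-regularized optimum for the ground-truth reward is (Rafailov et al., 2023)

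$$
\pi_\lambda(x_0)\propto p_{\rm ref}(x_0)\exp\big(\mathbf 1[\mathrm{ans}(x_0)=a^\star]/\lambda\big).
$$

**Definition 1.** Let $0<\eta<1/2$. The model is *$\eta$-reliable* if there is a set of *on-track* states, containing $x_T$, with the following properties.

1. From every nonterminal on-track state, the next state is on track with probability at least $1-\eta$.
2. Every on-track complete response has answer $a^\star$.
3. From every off-track state $x_t$, the final answer is $a^\star$ with probability at most $\frac12(1-\eta)^t$.

An on-track $x_t$ leads to $a^\star$ with probability at least $(1-\eta)^t$, so property 3 asks for a factor-two gap below this value. It holds in particular if errors are never repaired. Wrong answers may be arbitrarily concentrated and arbitrarily reproducible. Throughout, we write

$$
\alpha=\log\frac1{1-\eta},\qquad \beta=\log\frac1{1-2\eta},\qquad \rho=1-\frac\alpha\beta,\qquad p=e^{-\alpha T}.
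$$

**Guidance Steps.** An algorithm knows $T$ and $\eta$, and may sample continuations from any state it has generated. A *query* reads the answer of one complete response, so each rollout is one query. An algorithm with $I$ guidance steps, or *rounds*, submits its queries in $I$ batches. Each batch may depend on the answers in earlier batches. ETS has this form.

Let $N_I(L)$ be the least number of queries with which some $I$-round algorithm outputs $a^\star$ with probability at least $3/4$ on every $\eta$-reliable model. Our lower bounds also let the algorithm know $p_{\rm ref}$ and query arbitrary responses.

**Proposition 1.**

(a) *Fix $\eta$ and $L\ge3$. If each query also reveals whether the response is correct, then the optimal number of queries is $p^{-1+o(1)}$ for every $I$.*

(b) *There is an $\eta$-reliable model on which ETS with the self-consistency reward, with or without its answer cache, is correct with probability at most $(2I+1)p$. This holds for every $\lambda>0$ and all numbers of candidates and rollouts.*

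## 4. Find the Target Answer

### 4.1 Veto Tree

If we knew $a^\star$, we could stay on track by discarding the few candidate steps whose rollouts reach it least often. We give this right to every answer. Each answer discards fewer than half of the candidates, so any two answers accept a common one.

Fix an integer $h\ge1$ and a number $\zeta>0$. After prepending fewer than $h$ dummy steps, we may assume that $\ell=T/h$ is an integer. Choose $\eta_1\in(\eta,1/2)$ with

$$
\log\frac1{1-\eta_1}\le\alpha+\frac\zeta2,\qquad \log\frac1{1-2\eta_1}\le\beta+\frac\zeta2 .
$$

The *candidate tree* has root $x_T$. Each nonterminal node has $M=T^2$ children, drawn independently from $p_{\rm ref}$. Each node $x_t$ carries $K_t=\lceil T^2(1-\eta)^{-t}\rceil$ independent rollouts, called its *probes*. At every node, each answer $a$ *vetoes* the $\lfloor\eta_1M\rfloor$ children with the fewest probes ending in $a$. Ties are broken by index.

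The *veto tree* is a subsample of the candidate tree, with levels $0,\dots,h$ and the same root. Put

$$
B=\lceil e^{(\beta+\zeta)\ell}\rceil,\qquad D=\lceil e^{(\alpha+\zeta)\ell}\rceil,\qquad F=\lceil e^{(\beta-\alpha+\zeta)\ell}\rceil .
$$

Each nonleaf node has $B$ ordered children. Each child is the endpoint of an independent uniform downward path of length $\ell$ in the candidate tree, and repeated endpoints count as distinct nodes. An answer *approves* a child if it vetoes no step on that path. A node is *good* if it is reached from the root through children approved by $a^\star$.

**Lemma 1.** *For an $\eta$-reliable model, the following hold with probability $1-o(1)$, for all nonleaf nodes and all answers.*

1. *Any two answers approve a common child.*
2. *Every answer approves one of the first $D$ children.*
3. *Every answer approves at most $F$ children.*
4. *Every good leaf has answer $a^\star$.*

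Both trees are generated lazily. To *expand* a node of the veto tree, we query the probes of all $M$ candidates at each step of its $B$ paths. This reveals every approval at the node. If the children are leaves, it also reveals their answers. A node can be expanded in one round, whether or not its ancestors have been expanded. At level $j$ this takes at most

$$
U D^{-j}\ \text{ queries},\qquad\text{where } U=2T^5BD^h. \tag{1}
$$

### 4.2 Duels

The *duel* of two distinct answers at a node $x$ starts at $x$ and repeatedly moves to the first child that both approve. If the final leaf has one of the two answers, that answer wins. Otherwise the smaller answer wins. By Lemma 1, **$a^\star$ wins all its duels at every good node.**

Expansions get cheaper with depth, so later rounds can look further ahead. Define $\phi_i=(\rho^{-i}-1)/(\rho^{-I}-1)$. Then $\phi_0=0$, $\phi_I=1$, and

$$
\beta(\phi_i-\phi_{i-1})+\alpha(1-\phi_i)=\frac{\alpha}{1-\rho^I}\qquad(1\le i\le I). \tag{2}
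$$

**Algorithm 1** VTS for a fixed answer set.

**Input:** Veto tree, guidance steps $I$, levels $j_i=\lfloor h\phi_i\rfloor$. **Output:** An answer.

1. Start a duel at the root for every pair of answers.
2. In round $i=1,\dots,I$, expand the current node of each duel and all its descendants of level less than $j_i$. Advance each duel to level $j_i$.
3. Return the answer that wins all its duels.

### 4.3 Optimality Analysis

**Theorem 1.** *Fix $\eta\in(0,1/2)$, $I\ge1$ and $3\le L<\infty$. For $\eta$-reliable models, as $T\to\infty$,*

$$
N_I(L)=p^{-\frac1{1-\rho^I}+o(1)} .
$$

*The upper bound is attained with success probability $1-o(1)$.*

**Remark 1.** As $\eta\to0$, the exponents for $I=1,2,3,4$ tend to $2,\ 4/3,\ 8/7,\ 16/15$. In the hard instance, two answers can be told apart only at a response that both accept. Without guidance, such a response must be found by chance.

## 5. Acceleration Method

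An open-ended question can have about $1/p$ plausible answers, so we cannot afford a duel at the root for each of them. This changes the tradeoff.

**Theorem 2.** *There is an absolute constant $C$ such that the following holds. Fix $\eta\in(0,1/3]$ and $I\ge2$. For $\eta$-reliable models, as $T\to\infty$,*

$$
1+\frac{2}{I(I+1)}-o(1)\ \le\ \frac{\log N_I(\infty)}{\log(1/p)}\ \le\ 1+C\left(\frac{\log^2I}{I^2}+\frac{\eta\log I}{I}\right)+o(1).
$$

*The upper bound is attained with success probability $1-o(1)$. The lower bound holds for all $\eta<1/2$ and $I\ge1$.*

The square has a simple source. Suppose the budget is $W/p$. A knockout tournament shrinks the field by at most about $W$ per phase. But a strong answer that has been explored for $i$ rounds can meet about $W^i$ opponents at once. Multiplying these factors over $i\le I$ suggests $W^{I^2/2}\approx1/p$. The algorithm must therefore find and explore strong answers before their opponents are known.

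### 5.1 Sharing Work between Duels

Let $\eta\le1/3$ and $\theta=\beta/\alpha-2$. Since $\beta-2\alpha=\log\big(1+\frac{\eta^2}{1-2\eta}\big)$ and $\alpha\ge\eta$, we have $0<\theta\le3\eta\le1$. For large $T$ this gives

$$
B\le D^3,\qquad F\le D^{1+\theta}. \tag{3}
$$

Let $n\ge8$ be a power of two, and set

$$
h=n^2,\qquad \tau=\lceil\log_{3/2}(h+1)\rceil,\qquad \Gamma=D^{2n\theta}.
$$

The *load* of a computation at a level-$j$ node is its number of queries divided by $UD^{-j}$. The notation $\widetilde O$ hides powers of $T$ and factors depending only on $n$. Constants in round counts are absolute. Lemmas 2 and 3 assume the conclusions of Lemma 1.

To *prepare* an answer $c$ at $x$ to depth $k$ is to expand every node that is fewer than $k$ levels below $x$ and is reached from $x$ through children approved by $c$.

**Lemma 2.**

(a) *A duel at $x$ takes $\tau$ rounds and load $\widetilde O(1)$.*

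(b) *For any integer stride $w$ with $1\le w\le k\le2n$, preparing an answer to depth $k$ takes $\lceil k/w\rceil$ rounds and load $\widetilde O(\Gamma D^{2w})$. After this, any $\widetilde O(D^k)$ duels of that answer at $x$ take $\tau$ rounds and load $\widetilde O(1)$ in total.*

Given an ordered list of distinct answers at $x$, scan it from the start. An entry becomes a *pivot* if it beats all earlier pivots. A set *covers* an answer if it contains that answer or has a member that beats it at $x$. The pivots cover the whole list. If $x$ is good and the list contains $a^\star$, then $a^\star$ is the last pivot.

**Lemma 3.** *Let $w\le k\le n$ be powers of two, and order a list of at most $T^6D^k$ answers uniformly at random. With probability $1-e^{-\Omega(T^2)}$, it has at most $T^2$ pivots, and they can be found in $O(k\tau/w)$ rounds with load $\widetilde O(\Gamma D^{2w})$.*

The stride changes the speed and the cost of this computation, but it does not change the pivots.

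### 5.2 General Method

The *skeleton* keeps only the first $D$ children of each node. A *stage node* is a skeleton node whose level is a multiple of $n$. Its *successors* are the $D^n$ stage nodes $n$ levels below it. Put $\sigma=n/4$.

We define a list $S(x)$ at each stage node. At a leaf, $S(x)=\{\mathrm{ans}(x)\}$. At any other stage node, it is defined by two operations.

- **Select.** Sample $D^{n-\sigma}$ successors uniformly with replacement. Order the union of their lists uniformly at random. Let $\Pi(x)$ be its pivots at $x$.
- **Filter.** Call a successor $y$ *exceptional* if $\Pi(x)$ does not cover all of $S(y)$ at $x$. For each exceptional $y$, play all duels within $S(y)$ at $y$, and keep the entry, if any, that wins all its duels. Let $S(x)$ consist of $\Pi(x)$ and the kept entries.

Evaluating this definition bottom-up at stride 1 is too slow. The sampled subtrees are few, however, so we can afford a large stride inside them.

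**Algorithm 2** VTS for open-ended answers.

**Input:** Veto tree of height $n^2$. **Output:** An answer.

1. Draw the successor samples at all stage nodes, and query all skeleton leaves.
2. Compute $S(y)$ bottom-up for every sampled successor and every stage node below one. Use stride $n/8$, and prepare the pivots to depth $2n$ before each Filter.
3. At all remaining nonleaf stage nodes simultaneously, run Select and prepare the pivots to depth $2n$. Use stride 1.
4. Run Filter at those nodes, bottom-up.
5. Order the root's list at random, find its pivots at stride 1, and return the last one.

We show that Algorithm 2 uses $O(n\log n)$ rounds and $\widetilde O(D^{\,n^2+2n\theta+5})$ queries.

### 5.3 Sample From the RL Policy

**Corollary 1.** *Under the assumptions of Theorem 1 or Theorem 2, and with the same rounds and upper-bound exponent, one can sample from $\pi_\lambda$ with total variation error $o(1)$, for any $\lambda>0$. If $e^{-1/\lambda}\le p/10$, the lower bounds apply to every sampler that has error at most $1/10$ and returns a response it has queried.*

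## 6. Conclusion

When errors are rare at each step and seldom repaired, guidance steps can replace a verifier. We found the exact exponent of this tradeoff for fixed answer sets. For open-ended answers with $\eta\le\min\{1/3,1/I\}$, we found the excess over exponent 1 up to a factor $O(\log^2I)$. That factor remains open, as does the need for the term $\eta\log I/I$. Our results are worst-case and asymptotic in $T$, and we report no experiments. They do not cover models that often correct themselves or guess correctly after an error.

## Appendix A. Proofs

We use the Chernoff and Hoeffding bounds, including the following form for a binomial variable $X$:

$$
\Pr[X\ge R]\le2^{-R}\qquad\text{whenever } R\ge6\,\mathbb EX. \tag{4}
$$

We also use Harris's inequality (Harris, 1960): for independent bits, conditioning on a decreasing event cannot raise the probability of an increasing event. Every algorithm is stopped if it would exceed its budget of rounds or queries.

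### A.1 Proof of the Veto Tree Properties (Lemma 1)

Consider a node $x_t$ of the candidate tree, and let $\mu=K_t(1-\eta)^t\ge T^2$. Given its state, the number of its probes ending in $a^\star$ is binomial. The mean is at least $\mu$ if the state is on track and at most $\mu/2$ otherwise. Except with probability $e^{-\mu/32}$, the count is above $3\mu/4$ in the first case and below $3\mu/4$ in the second. By Hoeffding's bound, an on-track node has at most $\lfloor\eta_1M\rfloor$ off-track children, except with probability $e^{-\Omega(T^2)}$.

The candidate tree has $e^{O(T\log T)}$ nodes, so all these events hold with probability $1-o(1)$. Then $a^\star$ vetoes every off-track child of every on-track node. This proves property 4.

Now condition on the candidate tree and all its probes. Answers that occur in no probe have identical vetoes, so there are only $e^{O(T\log T)}$ distinct veto patterns. Let $\nu=\lfloor\eta_1M\rfloor/M$. A uniform path of length $\ell$ is approved by a given answer with probability exactly $(1-\nu)^\ell$. It is approved by two given answers with probability at least $(1-2\nu)^\ell$.

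By the choice of $\eta_1$, both $B(1-2\nu)^\ell$ and $D(1-\nu)^\ell$ are at least $e^{\zeta\ell/2}$. For a given node and given answers, properties 1 and 2 therefore each fail with probability at most $\exp(-e^{\zeta\ell/2})$. Since $\nu\to\eta_1>\eta$, we have $B(1-\nu)^\ell\le F/6$ for large $T$. By (4), property 3 fails with probability at most $2^{-F}$. A union bound over the $e^{O(T)}$ nodes and all pairs of patterns completes the proof. ∎

### A.2 Proof of the Fixed-Answer Tradeoff (Theorem 1)

Identity (2) holds because its left side equals

$$
\alpha+\beta(\rho\phi_i-\phi_{i-1})=\alpha+\frac{\beta(1-\rho)}{\rho^{-I}-1}=\frac{\alpha}{1-\rho^I}.
$$

**Upper bound.** The root is good, so Algorithm 1 returns $a^\star$ on the event of Lemma 1. By (1) and $B\ge D$, one duel uses at most $hUB^{j_i-j_{i-1}}D^{-j_i}$ queries in round $i$. By (2), the logarithm of this number is

$$
T\left(\frac{\alpha}{1-\rho^I}+O_\eta(\zeta+1/h)\right)+O(\log T).
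$$

There are fewer than $L^2$ duels. Since $\zeta$ and $1/h$ can be arbitrarily small, the bound follows.

**Lower bound.** Fix $\eta_0\in(0,\eta)$ and put $q=1-\eta_0$. Let the reference model be the uniform walk down the $T^2$-ary tree of depth $T$. Use the answers $0,1,2$, with $a^\star$ uniform in $\{1,2\}$. Independently, each edge kills answer 1 with probability $\eta_0$, kills answer 2 with probability $\eta_0$, and otherwise kills neither. These three cases are exclusive.

An answer is *alive* at a node if no edge on the path from the root kills it. A leaf has answer $a^\star$ if both answers are alive there. If exactly one is alive, the leaf has that answer. Otherwise it has answer 0.

Declare a node on track if $a^\star$ is alive there. By Hoeffding's bound and a union bound, with probability $1-o(1)$ at most an $\eta$ fraction of the edges out of each node kill $a^\star$. The model is then $\eta$-reliable. So a valid algorithm succeeds on this random model with probability at least $3/4-o(1)$.

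Define $\alpha_0$, $\rho_0$ and $\phi_i$ using $\eta_0$ in place of $\eta$, and let $d_i=\lfloor T\phi_i\rfloor$. Call a leaf *$i$-hidden* if both answers are alive at its depth-$d_i$ ancestor. In *world $i$*, all $i$-hidden leaves are changed to have answer 0. We run the algorithm with the same coins in every world.

Let $\mathcal B_i$ be the event that the real run queries an $i$-hidden leaf with nonzero answer in rounds $1,\dots,i$. Thus $\mathcal B_0$ is empty. Outside $\mathcal B_{i-1}$, the real run and the run in world $i-1$ make the same queries through round $i$.

World $i-1$ does not depend on the edges below the depth-$d_{i-1}$ nodes at which both answers are alive. Condition on the coins and on all other edges. Its queries are then fixed. Each queried leaf is $i$-hidden with nonzero real answer with probability at most $2(1-2\eta_0)^{d_i-d_{i-1}}q^{T-d_i}$. For an algorithm with $N$ queries, (2) gives

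$$
\Pr[\mathcal B_i]\le\Pr[\mathcal B_{i-1}]+O(N)\exp\Big(-\frac{\alpha_0T}{1-\rho_0^I}\Big).
$$

Outside $\mathcal B_I$, the output equals the output in world $I$, which is independent of $a^\star$. The success probability is therefore at most $1/2+\Pr[\mathcal B_I]$. Hence $N=\Omega\big(e^{\alpha_0T/(1-\rho_0^I)}\big)$. Letting $\eta_0\uparrow\eta$ proves the claim. ∎

### A.3 Proof of the Baselines (Proposition 1)

(a) A batch of $\lceil2/p\rceil$ independent responses contains a correct one with probability at least $1-e^{-2}$. For the converse, use the random model of Appendix A.2. Until a nonzero answer appears, the run is the same as if every leaf had answer 0 and were graded incorrect. Each fixed leaf is nonzero with probability at most $2q^T$. So the success probability is at most $1/2+2Nq^T$. Let $\eta_0\uparrow\eta$.

(b) Let an on-track state go off track with probability exactly $\eta$. Let every off-track state lead surely to one wrong answer $b$. Consider ETS with the fixed reward $\mathbf 1[\mathrm{ans}=b]$. Every off-track candidate has the largest possible estimated energy. So the chance of selecting an on-track candidate is at most the fraction of candidates that are on track. By induction, the selected state at depth $d$ is on track with probability at most $(1-\eta)^d$.

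Thus every rollout of this process, and its output, has answer $a^\star$ with probability at most $p$. By Markov's inequality, $b$ has a strict majority in all $I$ batches, except with probability $2Ip$. On that event the consensus is always $b$, with or without the cache. Self-consistency ETS then coincides with this process. ∎

### A.4 Proof of the Sharing Lemmas (Lemmas 2 and 3)

**Lemma 2(a).** Suppose the duel is $r$ levels below $x$. Expand its current node and all descendants at most $\lfloor r/2\rfloor$ levels further down. By (3), the load is at most

$$
\sum_{i\le r/2}B^iD^{-r-i}\le\sum_{i\le r/2}D^{2i-r}\le h.
$$

The duel advances $\lfloor r/2\rfloor+1$ levels or ends. So $r+1$ grows by a factor of at least $3/2$ per round, and $\tau$ rounds suffice.

**Lemma 2(b).** At distance $r<k$ below $x$, at most $F^r$ nodes are reached through approved children. In one round, expand these nodes and their descendants fewer than $w$ levels further down. This advances the preparation by $w$ levels, with load at most

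$$
\sum_{i<w}F^rB^iD^{-r-i}\le wD^{\theta r+2w}\le w\Gamma D^{2w}.
$$

A duel of the prepared answer uses only children that this answer approves. So each such duel is now finished or known to depth $k$. By part (a), finishing it has load $\widetilde O(D^{-k})$ at $x$. ∎

**Lemma 3.** Let the list have length $z$. Let $u_i$ be the number of entries not covered by the pivots among the first $i$ entries. These $u_i$ entries are all unscanned. So the next entry is one of them with probability at least $u_i/z$, and in that case it is uniform among them. A uniform member of a tournament on $u$ answers loses to $(u-1)/2$ others on average.

Two bounds follow. First, each new pivot at least halves the expected number of uncovered entries. So there are more than $T^2$ pivots with probability at most $z2^{-T^2}=e^{-\Omega(T^2)}$. Second, $\mathbb E[u_{i+1}\mid\text{past}]\le u_i(1-u_i/(2z))$. Since $u_i$ is nonincreasing,

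$$
\Pr[u_j>R]\le\mathbb E\big[u_j\mathbf 1[u_j>R]\big]\le z\,e^{-jR/(2z)}. \tag{5}
$$

We find the pivots recursively. If $k=w$, play all duels within the list. This takes $\tau$ rounds and load $\widetilde O(D^{2w})$. If $k>w$, put $j=T^6D^{k/2}$ and proceed as follows.

1. Recursively find the pivots of the first $\min\{j,z\}$ entries.
2. Prepare these pivots to depth $k$ with stride $w$, and duel them against all later entries.
3. Recursively find the pivots of the entries that remain uncovered, in their original order.

The two recursive calls together return exactly the pivots of the full list. By (5) with $R=j$, at most $j$ entries reach step 3, except with probability $ze^{-T^6/2}$. Each recursive input is uniformly ordered, given its set of entries, so the same bound applies in every call. There are fewer than $2k/w$ calls.

By Lemma 2, the total load is $\widetilde O(\Gamma D^{2w})$. The number of rounds satisfies $f(w)=\tau$ and $f(k)\le2f(k/2)+k/w+\tau$. Hence $f(k)\le(k/w)(2\tau+\log_2k)=O(k\tau/w)$. ∎

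### A.5 Proof of the Open-Ended Upper Bound (Theorem 2)

Condition on a veto tree satisfying Lemma 1. Use independent randomness for the sample and the ordering at each stage node. Then $S(y)$ is determined by the choices at and below $y$. It does not depend on the stride used to compute it, or on whether an ancestor samples $y$.

**List sizes.** We show by induction from the leaves that, with probability $1-o(1)$, every nonleaf stage node $x$ has at most $T^4D^\sigma$ exceptional successors, and

$$
|\Pi(x)|\le T^2,\qquad |S(x)|\le2T^4D^\sigma .
$$

Condition on the lists of all successors of $x$, and suppose they satisfy the size bound. The sampled lists then contain at most $2T^4D^n\le T^6D^n$ answers. So Lemma 3 applies with $k=n$ and bounds $|\Pi(x)|$.

Every listed answer occurs at a skeleton leaf. So there are at most $(D^h+1)^{T^2}=e^{O(T^3)}$ possible sets of at most $T^2$ pivots. Fix such a set that fails to cover the lists of more than $T^4D^\sigma$ successors. The sample misses all those successors with probability at most

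$$
(1-T^4D^{\sigma-n})^{D^{n-\sigma}}\le e^{-T^4}.
$$

The set $\Pi(x)$ covers every sampled list. A union bound over the possible sets therefore bounds the number of exceptional successors, and hence $|S(x)|$. The failure probability at each node is $e^{-\Omega(T^2)}$, including the failure of Lemma 3 at either stride. There are only $e^{O(T)}$ stage nodes, so the claim follows.

**Correctness.** By properties 2 and 4 of Lemma 1, the skeleton contains a path of good nodes from the root to a leaf with answer $a^\star$. Let $x$ and its successor $y$ lie on this path, and suppose $a^\star\in S(y)$. No answer beats $a^\star$ at $x$. So either $a^\star\in\Pi(x)$ or $y$ is exceptional. In the second case, $a^\star$ wins all its duels at $y$ and is kept. Thus $a^\star\in S(x)$. By induction it belongs to the root's list, where it is the last pivot.

**Cost of one Filter.** Suppose the pivots are prepared to depth $2n$. Finding the exceptional successors takes $\widetilde O(D^{n+\sigma})$ duels of prepared answers. Finding the kept entries takes $\widetilde O(D^{3\sigma})$ duels that start $n$ levels below $x$. Since $n+\sigma\le2n$ and $3\sigma\le n$, Lemma 2 shows that Filter takes $2\tau$ rounds and load $\widetilde O(1)$.

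**Total cost.** The skeleton has $D^j$ nodes at level $j$. So a load of 1 at every node of a level costs $U$ queries in total.

- Step 1 takes one round and $D^h\le U$ queries.
- In step 2, each of the $n$ stages takes $O(\tau)$ rounds. The load per node is $\widetilde O(\Gamma D^{\sigma})$, because twice the stride equals $\sigma$. At most a fraction $nD^{-\sigma}$ of the stage nodes at any level take part. So this step uses $\widetilde O(\Gamma U)$ queries.
- Steps 3 and 5 take $O(n\tau)$ rounds, with load $\widetilde O(\Gamma D^2)$ per node.
- Step 4 takes $2n\tau$ rounds, with load $\widetilde O(1)$ per node.

In total there are at most $C_0n\log n$ rounds, for an absolute constant $C_0$. The number of queries is $\widetilde O(\Gamma D^2U)=\widetilde O(D^{\,n^2+2n\theta+5})$. With $\zeta=\alpha/n^2$, the exponent of $1/p$ is at most

$$
\Big(1+\frac1{n^2}\Big)\Big(1+\frac{6\eta}{n}+\frac5{n^2}\Big)+o(1).
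$$

Take the largest power of two $n\ge8$ with $C_0n\log n\le I$. Then $n=\Omega(I/\log I)$, which gives the stated bound.

If no such $n$ exists, then $I$ is bounded by an absolute constant. In that case, expand the whole veto tree in one round, and return the leaf answer that beats all other leaf answers at the root. The exponent is arbitrarily close to $\beta/\alpha\le3$, which is covered by enlarging $C$. ∎

### A.6 Proof of the Open-Ended Lower Bound (Theorem 2)

**The model.** Fix $\eta_0\in(0,\eta)$, put $q=1-\eta_0$, and again use the uniform walk down the $T^2$-ary tree. Define

$$
u=\Big\lfloor\frac{2T}{I(I+1)}\Big\rfloor,\qquad e_i=u\sum_{j=i+1}^{I}j\qquad(0\le i\le I).
$$

Thus $e_0\le T$, $e_I=0$ and $e_{i-1}=e_i+iu$.

Partition a set of positive answers uniformly at random into *tiers* $Q_0,\dots,Q_I$ and a singleton $\{a^\star\}$, where $|Q_i|=\lceil q^{-e_i}\rceil$. Write $Q_{\ge i}=Q_i\cup\dots\cup Q_I$. Each edge kills each answer independently with probability $\eta_0$. Rank $a^\star$ first, followed by $Q_I,\dots,Q_0$, and rank by label within each tier. A leaf has the best-ranked answer alive there, or answer 0 if none is alive. As in Appendix A.2, this model is $\eta$-reliable with probability $1-o(1)$.

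**The worlds.** In *world $i$*, move $a^\star$ into tier $Q_i$ and rank it there by its label. This changes the answer of a leaf only if both $a^\star$ and a member of $Q_{\ge i}$ are alive at it. Let $\mathcal B_i$ be the event that the real run queries such a leaf in rounds $1,\dots,i$.

Given the tiers of world $i$, all the kills, and the algorithm's coins, $a^\star$ is uniform in its enlarged tier. For $i=I$ that tier has two members. Hence the real success probability is at most $1/2+\Pr[\mathcal B_I]$.

We will show that an algorithm with $N$ queries satisfies

$$
\Pr[\mathcal B_i]\le\Pr[\mathcal B_{i-1}]+iT^4Nq^{T+u}+o(1)\qquad(1\le i\le I). \tag{6}
$$

Since $\mathcal B_0$ is empty, success probability $3/4-o(1)$ then forces $N=\Omega\big(q^{-T-u}/(I^2T^4)\big)$. Letting $\eta_0\uparrow\eta$ proves the theorem.

**Reduction to a counting problem.** Outside $\mathcal B_{i-1}$, the real run and the run in world $i-1$ make the same queries through round $i$. So we may work in world $i-1$. Put $Q=Q_{\ge i}$ and $H=Q_{i-1}\cup\{a^\star\}$. A *hit* is a leaf, queried in rounds $1,\dots,i$, at which some member of $Q$ is alive. Since $a^\star$ is conditionally uniform in $H$, it suffices to bound the expected fraction of $H$ that is alive at some hit.

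The following two statements hold with probability $1-o(1)$.

- (R1) At every node of depth at least $e_i$, at most $T^2$ members of $Q$ are alive.
- (R2) At every node of depth $d\le e_{i-1}$, at most $T^2q^d|H|$ members of $H$ are alive.

Indeed, the first count is binomial with mean at most $2(I+1)$, and the second is binomial with mean $q^d|H|\ge1$. Apply (4) and a union bound over the $e^{O(T\log T)}$ nodes.

**Covering the hits.** Let $d_j=e_i+ju$ for $0\le j\le i$, so that $d_i=e_{i-1}$. Go through the rounds in order. Call a hit of round $j$ *fresh* if none of its ancestors was marked in an earlier round. For each fresh hit of round $j$, mark its depth-$d_j$ ancestor. Here a node counts as its own ancestor.

Every hit has a marked ancestor. Nodes marked before round $j$ have depth at most $d_{j-1}$. Therefore a fresh hit of round $j$ does not share its depth-$d_{j-1}$ ancestor with any hit of an earlier round.

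**Counting fresh hits.** Fix a round $j$, and condition on the following:

- the tiers of world $i-1$ and the algorithm's coins;
- all kills of answers outside $Q$;
- all kills on edges down to depth $d_{j-1}$;
- the leaves queried before round $j$, and the members of $Q$ alive at each of them.

This fixes the queries of round $j$. Given the first three items, the last item only prescribes the alive sets at a fixed collection of leaves. That event factors over the subtrees rooted at depth $d_{j-1}$.

Let $x$ be a node at that depth with no earlier hit below it. The survival bits of $Q$ below $x$ are independent bits, conditioned only on the event that no member of $Q$ is alive at certain fixed leaves. This event is decreasing, while being a hit is increasing. If at most $T^2$ members of $Q$ are alive at $x$, Harris's inequality shows that each new query below $x$ is a hit with probability at most $T^2q^{T-d_{j-1}}$.

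So the number $Z_j$ of fresh hits in round $j$ satisfies

$$
\mathbb E\big[Z_j\mathbf 1_{\text{(R1)}}\big]\le NT^2q^{T-d_{j-1}}.
$$

**Conclusion.** An answer that is alive at a hit is also alive at its marked ancestor. Under (R2), the fraction of $H$ alive at some hit is therefore at most $\sum_{j\le i}Z_jT^2q^{d_j}$. Since $d_j-d_{j-1}=u$, the expected fraction is at most $iT^4Nq^{T+u}+o(1)$. This proves (6). ∎

### A.7 Proof of Sampling From the RL Policy (Corollary 1)

In round 1, query $\lceil T/p\rceil$ additional independent responses and set them aside. Let $\hat a$ be the output of VTS. Accept each stored response independently with probability $\exp\big((\mathbf 1[\mathrm{ans}=\hat a]-1)/\lambda\big)$. Return the first accepted response, or any stored response if none is accepted.

With probability $1-o(1)$ we have $\hat a=a^\star$. In that case an accepted response has law $\pi_\lambda$. Each response is accepted with probability at least $p$, so none is accepted with probability at most $e^{-T}$.

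Conversely, if $e^{-1/\lambda}\le p/10$, then $\pi_\lambda$ gives correct responses mass at least $10/11$. A sampler with error at most $1/10$ that returns a queried response therefore identifies $a^\star$ with probability at least $10/11-1/10>3/4$. ∎
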